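# A Constant-Factor Approximation for Robust Potential-Based Network Design with Controllable Elements and Decision-Dependent Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider building a potential-based network, such as a gas or hydrogen grid, from scratch. The planner chooses which suppliers and consumers to connect, and this choice determines the box of loads that the network must transport. The objective adds connection fees, penalties for rejected consumers, construction cost, and worst-case operating cost. We assume that pipes of any size can be laid anywhere in a metric space, and that their cost per length is concave in the size with elasticity bounded away from 0 and 1. Potential bounds and compressor data are uniform, and there are no flow bounds. Supplies can drop to zero and demands can vary by a fixed fraction. For this setting, we give a polynomial-time algorithm with a constant approximation factor. The guarantee holds against all designs, including those with controllable elements on cycles. For prescribed terminals and loads that vary by fixed fractions around a base load, the guarantee even holds against a planner who knows the load in advance. In both cases, the computed design has no controllable element on a cycle. For general polyhedral uncertainty on $n$ terminals, we show that this restriction can raise the optimal cost by a factor of $\Omega(n^{1/7})$.

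*Key words and phrases.* Robust optimization, Potential-based flows, Decision-dependent uncertainty, Approximation algorithms.

## 1. Introduction

Utility networks are built long before their loads are known. Robust network design therefore asks for a network that can transport every load in an uncertainty set. In gas, hydrogen, and water networks, transport follows the laws of potential-based flows [5]. Over long distances, it relies on compressors or pumps whose settings adapt to the load.

Rolsing and Thürauf [14] solve this adjustable robust problem exactly by a sequence of mixed-integer nonlinear programs. They require that no controllable element lies on a cycle, which we call the *bridge condition*. They name two directions for further work. One is to drop the bridge condition. The other is to let the planner decide which suppliers and consumers are connected, so that the uncertainty set depends on the decision. In this paper, we treat both directions together for greenfield design, from the viewpoint of approximation.

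We first review work on potential-based flows. Exact robust methods are known for sizing the arcs of a given tree [13] and for passive networks [17]. Under the bridge condition, robust feasibility with controllable elements is characterized in [12, 14]. Checking robust feasibility is coNP-hard even for passive networks [16]. Approximation algorithms for nominal design are studied in [8], and general decision-dependent uncertainty in [11]. We know of no earlier approximation guarantee for robust potential-based design with controllable elements, and of no earlier result on its decision-dependent version.

More is known for linear flows. Single-sink design with concave cost has constant-factor approximations [2, 6]. For hose uncertainty, routing through a hub is optimal or nearly optimal among designs with fixed routes [4, 7], while adaptive routing can be cheaper by a logarithmic factor [3]. These models have no potential bounds. Such bounds constrain every path separately and can be overcome only by larger pipes or by compressors.

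Our results concern the model of Section 2: freely placed pipes of continuous size, strict economies of scale without a fixed charge per length, and uniform potential bounds and compressor data.

First, we give a polynomial-time constant-factor approximation for the decision-dependent problem with box uncertainty (Theorem 1). The algorithm selects the terminals, the topology, the pipe sizes, and the compressor locations. The connected supply covers the connected demand exactly as required, and no potential bound is relaxed. The competing design may have controllable elements on any number of cycles.

Second, for prescribed terminals and relative uncertainty around a base load, the computed network costs at most a constant times the optimum for the worst *single* load (Theorem 2). This covers the box uncertainty set of [14].

Third, the bridge condition costs only a constant factor in these two settings, but it can cost a polynomial factor for general polyhedral uncertainty (Theorem 3).

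The proofs use several known ideas. Concave-cost flows are optimal on forests [19], and branched transport cost defines a metric [18]. Our radii and clustering follow [9]. Repeatedly deleting terminals that cannot afford their price is the mechanism of [10], and Lemma 9 is a summability bound in the sense of [15]. The outer loops are greedy covering procedures [1]. The main new steps are Lemma 7, which extracts a cheap hub from an arbitrary robust design, and Lemma 10, which removes the usual logarithmic loss of greedy covering in the presence of potential bounds and compressors.

Section 2 gives the model and the theorems. Section 3 reduces robust design to transport to a hub. Section 4 develops the algorithm, and Section 5 proves the lower bound for the bridge condition.

## 2. Problem Statement

### 2.1. Networks with Controllable Elements

Let $(X,\ell)$ be a metric space in which any two points are joined by a shortest path. Examples are the plane and a graph of admissible corridors whose edges are viewed as segments. The *terminals* $V=V_+\cup V_-$ are finitely many distinct points of $X$, divided into suppliers $V_+$ and consumers $V_-$.

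A *design* is a finite directed multigraph whose nodes have positions in $X$. It has one node for each connected terminal and any number of inner nodes. Nodes may share a position. Fix $r\ge1$, where $r=2$ for gas. An arc $a=(u,v)$ is of one of the following types.

- A *pipe* has a size $y_a>0$, and its length $\ell_a$ is the distance between its ends. It costs $\ell_a\,g(y_a)$ and imposes
$$\pi_u-\pi_v=\ell_a\operatorname{sgn}(q_a)\,|q_a/y_a|^r .$$
- A *compressor* joins two nodes at the same position and imposes $\pi_v-\pi_u=\Delta_a\in[0,\Delta^+]$, where $0<\Delta^+\le1$. It costs $K>0$ to build and $(w_0+w_1q_a)\Delta_a$ to operate, where $w_0,w_1\ge0$.
- A *control valve* joins two nodes at the same position and imposes $\pi_u-\pi_v=\Delta_a\ge0$. It is free.

For both controllable elements, $\Delta_a=0$ unless $q_a>0$. This is the model of [14] with activation threshold zero. An *operation* for a balanced load consists of flows, controls, and potentials that satisfy these laws, flow conservation, and the normalized bounds $0\le\pi\le1$. There are no flow bounds.

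For a set $U$ of loads, $\operatorname{val}(G,U)$ is the construction cost of $G$ plus the supremum over $U$ of the least operating cost. It is infinite if some load has no operation.

**Assumption A.** *The function $g:[0,\infty)\to[0,\infty)$ is concave and positive on $(0,\infty)$, and $g(0)=0$. For some $s\in(0,1/2]$,*
$$a^{s}g(y)\le g(ay)\le a^{1-s}g(y),\qquad a\ge1,\ y>0 .$$

For a gas pipe of diameter $D$, the size is proportional to $D^{5/2}$. A cost of $c_1D+c_2D^2$ per length thus satisfies Assumption A with $s=1/5$. We impose the assumption throughout and write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on $s$.

### 2.2. Robust Design with Decision-Dependent Uncertainty

Each terminal has a capacity $b_v>0$ and a connection fee $f_v\ge0$. Each consumer also has a penalty $p_v\in[0,\infty]$ for not being connected. We write $b(S)=\sum_{v\in S}b_v$, and likewise for $f$ and $p$.

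Fix $\vartheta\in[0,1)$. For $S\subseteq V$ and $S_\pm=S\cap V_\pm$, let $U(S)$ be the set of balanced loads in which

- each $v\in S_+$ injects an amount in $[0,b_v]$,
- each $v\in S_-$ withdraws an amount in $[\vartheta b_v,b_v]$, and
- all other loads are zero.

The decision-dependent robust design problem is
$$\inf_{S,G}\ \bigl\{f(S)+p(V_-\setminus S)+\operatorname{val}(G,U(S))\ :\ b(S_+)\ge b(S_-)\bigr\}.\tag{1}$$

**Theorem 1.** *Suppose Assumption A holds and (1) has a finite value $\mathrm{OPT}$. Algorithm 1 computes in polynomial time a feasible solution of (1) with objective value $\lesssim(1-\vartheta)^{-2}\,\mathrm{OPT}$. Its design is a tree.*

**Theorem 2.** *Suppose Assumption A holds and all terminals must be connected. Let $\alpha>0$ on $V_+$ and $\beta>0$ on $V_-$ be balanced base injections and withdrawals, and let $0<\varepsilon\le1\le M$. Let $U$ be a set of balanced loads with the following properties.*

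1. *All injections lie in $[0,M\alpha]$ and all withdrawals in $[0,M\beta]$.*
2. *The set $U$ contains every balanced load with withdrawals $\beta$ and injections in $[(1-\varepsilon)\alpha,(1+\varepsilon)\alpha]$.*

*Then one can compute in polynomial time a tree $G$ with*
$$\operatorname{val}(G,U)\lesssim M\varepsilon^{-2}\,\sup_{d\in U}\ \inf_{G'}\ \operatorname{val}(G',\{d\}).$$

The box set of [14] has $\varepsilon=0.3$ and $M=1.4$. So does every refinement of it that restricts only withdrawals and retains the base load.

**Theorem 3.** *Let $r=2$ and $g(y)=y^{2/3}$. For infinitely many $n$, there are $n$ prescribed terminals, compressor data, and a polytope $U$ such that every design satisfying the bridge condition has $\operatorname{val}(G,U)\ge\Omega(n^{1/7})\inf_{G'}\operatorname{val}(G',U)$.*

For running times, we regard $r$ and $s$ as fixed. Arithmetic operations and evaluations of $g$ count as single steps. So do evaluations of the univariate minimum (4) below and its minimizer, which are explicit if $g$ is a power. Polynomial means polynomial in $|V|$ and in the absolute logarithms of the nonzero finite data. Equally spaced compressors on a pipe are output by their first position and their spacing.

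## 3. Reduction to a Hub

We have to answer three questions.

i. How can transport to a hub be turned into a robust design?

ii. Why is there a good hub, whatever the optimal design looks like?

iii. Which terminals should be connected to the hub, and how?

This section answers the first two.

### 3.1. Transport Plans

Let $\omega(0)=0$, and let $\omega(q)=\omega_0+w_1q$ for $q>0$, where $\omega_0=K/\Delta^++w_0$. A *measure* is a finitely supported function $\mu:X\to[0,\infty)$, with total mass $|\mu|$.

A *plan* from $\mu$ to $\nu$, where $|\mu|=|\nu|$, is a finite digraph whose nodes have positions, potentials in $[0,1]$, supplies, and demands. At each position, the supplies add up to $\mu$ and the demands to $\nu$. Each arc $e=(u,v)$ has a flow $q_e>0$, a size $y_e>0$, and a *boost* $\Delta_e\ge0$. Its length $\ell_e$ is the distance between its ends. Flow is conserved, and the *drop* of the arc satisfies
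$$\ell_e(q_e/y_e)^r\le\pi_u-\pi_v+\Delta_e .$$
The cost of the plan is $\sum_e\bigl(\ell_eg(y_e)+\omega(q_e)\Delta_e\bigr)$. Let $T(\mu,\nu)$ be the infimum of this cost, which is finite. For $x\in X$, we write $T(\mu,x)$ if $\nu$ is concentrated at $x$.

An *item* $v$ has a position, a mass $b_v>0$, and a fee $f_v\ge0$. A set $W$ of items defines a measure, which we also denote by $W$. A *tree plan* for $W$ is a plan on an in-tree whose root carries all demand and in which each item is supplied at a single node.

We view the arcs of a tree plan as segments over which length, drop, and boost are spread uniformly. Every directed path $Q$ between two points of the tree then satisfies
$$\operatorname{drop}(Q)\le1+\operatorname{boost}(Q).\tag{2}$$

**Lemma 4.**

(a) *If the load $d$ injects $\mu$ and withdraws $\nu$, then $T(\mu,\nu)\le\operatorname{val}(G,\{d\})$ for every design $G$.*

(b) *For $a\ge1\ge\eta>0$,*
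$$T(a\mu,a\nu)\le a^{1-s/2}\,T(\mu,\nu),\qquad T(\eta\mu,\eta\nu)\le\eta^{s/2}\,T(\mu,\nu).\tag{3}$$

(c) *We have $T(\mu+\mu',\nu+\nu')\le T(\mu,\nu)+T(\mu',\nu')$, and $\sqrt T$ is a pseudometric on measures of equal mass.*

(d) *Every plan from $W$ to $x$ can be replaced by a tree plan of no larger cost.*

*Proof.* (a) Take an operation, delete the arcs without flow, and orient the others along the flow. Compressors become arcs of length zero with boost $\Delta_a$, and valves become arcs of length zero without boost. Since $K\ge K\Delta_a/\Delta^+$, the cost does not increase.

(b) For $a>0$ and $t\in(0,1]$, multiply all flows by $a$, all sizes by $at^{-1/r}$, and all potentials and boosts by $t$. All drops are multiplied by $t$, so the result is a plan.

For $a\ge1$, take $t=a^{-s/2}$. The pipe cost grows by at most $a^{(1+s/2)(1-s)}\le a^{1-s/2}$, and the boost cost by at most $at=a^{1-s/2}$. For $a=\eta$, take $t=\sqrt\eta$. Sizes and boosts are then multiplied by at most $\sqrt\eta$, and the cost by at most $\eta^{s/2}$.

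We call the case $a=1$ *compression by $t$*. It multiplies the cost by at most $1/t$.

(c) The first claim follows by taking disjoint unions. Reversing all arcs and replacing $\pi$ by $1-\pi$ shows symmetry.

Given plans from $\mu$ to $\nu$ and from $\nu$ to $\nu'$, compress the first into the potential range $[1-t,1]$ and the second into $[0,1-t]$. Join them by arcs of length zero. This gives $T(\mu,\nu')\le T(\mu,\nu)/t+T(\nu,\nu')/(1-t)$. Minimizing over $t$ yields the triangle inequality for $\sqrt T$.

(d) Add a supply node of potential 1 for each item and one demand node of potential 0, attached by arcs of length zero. Fix all potentials, boosts, and ratios $y_e/q_e$. The cost is then a concave, nondecreasing function of the flow. Hence some vertex of the flow polyhedron costs no more. Its support is a forest with a single demand node, that is, an in-tree. ∎

We next put a price $\lambda>0$ on potential. For $q>0$, let
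$$\Gamma_\lambda(q)=\min_{y>0}\Bigl\{g(y)+\min\{\lambda q,\omega(q)\}\,(q/y)^r\Bigr\},\qquad\varphi_\lambda(q)=\Gamma_\lambda(q)/q,\tag{4}$$
and set $\Gamma_\lambda(0)=0$. For $a\ge1$,
$$a^{s/2}\,\Gamma_\lambda(q)\le\Gamma_\lambda(aq)\le a^{1-s/2}\,\Gamma_\lambda(q),\qquad\Gamma_\lambda(q)\le\Gamma_{a\lambda}(q)\le\sqrt a\,\Gamma_\lambda(q).\tag{5}$$
For the first inequality, divide the minimizer for $aq$ by $\sqrt a$. For the second, multiply the minimizer for $q$ by $a^{1+s/2}$. The third is immediate. For the fourth, multiply the minimizer for $\lambda$ by $\sqrt a$. In particular, $\varphi_\lambda(aq)\le a^{-s/2}\varphi_\lambda(q)$.

**Lemma 5.** *Consider a tree plan for $S$ with cost $A$ and flow $q$. For $L\subseteq S$, let $q^L$ be the flow due to $L$. There is a cost distribution $c$ on the tree, with a density with respect to length and with $\int dc\le A$, such that for all $L\subseteq S$ and $\lambda>0$,*
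$$\int\Gamma_\lambda(q^L)\,d\ell\le\int(q^L/q)^{s/2}\,dc+\lambda\,b(L).\tag{6}$$

*Proof.* Let $\sigma=(q/y)^r$ be the drop per length. The *head* of an item is the longest initial part of its path with drop at most 1. The rest of the path is its *tail*. Let $q^\circ(z)$ be the mass of the items whose tail contains the point $z$, and put $dc=(g(y)+\omega(q^\circ)\sigma)\,d\ell$.

By (2), the drop of a tail is at most the boost on the whole path of the item. Therefore $\int q^\circ\sigma\,d\ell\le\sum_eq_e\Delta_e$.

Next, partition the tree into directed paths that start at leaves. At each node, the entering path with the largest accumulated drop is continued. On such a path $Q$, we have $q^\circ(z)>0$ only if the drop from the start of $Q$ to $z$ exceeds 1. By (2), the drop of this part of $Q$ is at most $\operatorname{boost}(Q)$. Summing over the paths gives $\int_{q^\circ>0}\sigma\,d\ell\le\sum_e\Delta_e$. The two bounds show that $\int dc\le A$.

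At a point with $\eta=q^L/q>0$, use the size $\sqrt\eta\,y$ in (4). Let $q'$ be the mass of the items of $L$ whose head contains the point. The function $\min\{\lambda q,\omega(q)\}$ is monotone and subadditive, so
$$\Gamma_\lambda(q^L)\le\eta^{s/2}g(y)+\eta^{r/2}\sigma\bigl(\lambda q'+\omega(q^\circ)\bigr).$$
Since $\int q'\sigma\,d\ell\le b(L)$, integration proves (6). ∎

### 3.2. From Plans to Robust Designs

**Lemma 6.** *Suppose we have tree plans for a set $W_+$ of suppliers and a set $W_-$ of consumers, both rooted at $h$, with total cost $A$. Then one can compute a tree design $G$ with $\operatorname{val}(G,U)\lesssim A$, where $U$ consists of all balanced loads in which each $v\in W_+$ injects, and each $v\in W_-$ withdraws, an amount in $[0,b_v]$.*

*Proof.* Consider the plan for $W_+$. Lay its arcs as pipes along shortest paths, with sizes $4^{1/r}y_e$. Let $B(z)$ be the total boost between $z$ and the root. For an offset $\xi\in(0,\Delta^+)$, insert a compressor, directed to the root, at every point with $B(z)\in\xi+\Delta^+\mathbb Z$. We exclude the finitely many offsets for which a node is such a point.

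For uniformly random $\xi$, arc $e$ receives $\Delta_e/\Delta^+$ compressors in expectation. Each costs at most $\omega(q_e)\Delta^+$ to build and operate, for every load in $U$. So some offset gives total cost at most four times that of the plan. The numbers of compressors change at no more than one offset per node, so such an offset can be found efficiently.

Given a load, fix the potential $1/2$ at the root and determine the other potentials going upstream. A compressor with positive flow and outlet potential $\pi$ uses $\Delta=\min\{\Delta^+,\pi-1/2\}$. All potentials are then at least $1/2$. If an arc has no flow, then neither has the subtree behind it, and this subtree inherits the potential of the arc's downstream end.

Now let $u$ be a node whose entire path carries flow. Let $Q$ be the part of this path up to the first node of potential $1/2$. All $N$ compressors on $Q$ work at $\Delta^+$, and $N\Delta^+\ge\operatorname{boost}(Q)-\Delta^+$. Measuring drop and boost in the plan, (2) gives
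$$\pi_u-\tfrac12\le\tfrac14\operatorname{drop}(Q)-N\Delta^+\le\tfrac14\bigl(\operatorname{drop}(Q)-\operatorname{boost}(Q)+\Delta^+\bigr)\le\tfrac12 .$$
Thus all potentials lie in $[1/2,1]$.

Apply the same construction to $W_-$, reverse its arcs, and replace $\pi$ by $1-\pi$. Identifying the two roots gives $G$. ∎

### 3.3. Existence of a Good Hub

The next lemma uses only that certain loads can be transported one at a time. This is why no structural condition on the competing design is needed.

**Lemma 7.** *Let $|\alpha|=|\beta|>0$ and $\varepsilon\in(0,1]$. Suppose that $T(\alpha',\beta)\le P$ whenever $|\alpha'|=|\alpha|$ and $(1-\varepsilon)\alpha\le\alpha'\le(1+\varepsilon)\alpha$. Then some $h\in\operatorname{supp}\alpha$ satisfies $T(\alpha,h)+T(\beta,h)\lesssim P/\varepsilon^2$.*

*Proof.* Let $D=\sqrt T$ and $H=\inf_{x\in X}T(\alpha,x)$. For $A>H$, take a tree plan from $\alpha$ to some point with cost at most $A$.

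We split this plan into two. Choose a node whose subtree supplies at least $|\alpha|/3$, while the subtree of each child supplies less. Collect child subtrees, and if necessary part of the node's own supply, until the collected mass reaches $|\alpha|/3$. This gives a plan rooted at the chosen node. The remaining supply uses the remaining arcs with no larger flows.

Both plans carry between one third and two thirds of the mass, and their costs add up to at most $A$. Hence there are $\alpha_1\le\alpha$ and $x_1\in X$ with
$$|\alpha_1|=\zeta|\alpha|,\qquad\zeta\in[1/3,2/3],\qquad T(\alpha_1,x_1)\le\zeta A .$$
Put $\nu=\alpha_1/\zeta$, so that $\nu\le3\alpha$. By (3),
$$D(\nu,x_1)\le\zeta^{s/4}\sqrt A\le(1-s/12)\sqrt A .$$

The measure $\alpha'=(1-\varepsilon/2)\alpha+(\varepsilon/2)\nu$ satisfies the hypothesis. Thus $D(\alpha,\alpha')\le D(\alpha,\beta)+D(\beta,\alpha')\le2\sqrt P$. To move $\alpha'$ to $\nu$, we can leave the part $(\varepsilon/2)\nu$ in place. Lemma 4 therefore gives
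$$D(\alpha',\nu)\le(1-\varepsilon/2)^{s/4}D(\alpha,\nu)\le(1-s\varepsilon/8)\,D(\alpha,\nu).$$
By the triangle inequality, $D(\alpha,\nu)\le16\sqrt P/(s\varepsilon)$. Consequently,
$$\sqrt H\le D(\alpha,x_1)\le\frac{16\sqrt P}{s\varepsilon}+\Bigl(1-\frac s{12}\Bigr)\sqrt A .$$
Letting $A\downarrow H$ shows that $H\lesssim P/\varepsilon^2$.

It remains to move the hub into $\operatorname{supp}\alpha$. Take again a tree plan of cost at most $A$, where $A>H$. Let $x$ be its root position and $h$ a nearest point of $\operatorname{supp}\alpha$. Every unit of mass travels at least $\ell(x,h)$, and $\varphi_\lambda$ is decreasing. With $\lambda=A/|\alpha|$, inequality (6) gives
$$\ell(x,h)\,\Gamma_\lambda(|\alpha|)\le\int\Gamma_\lambda(q)\,d\ell\le2A .$$

Send the whole mass from $x$ to $h$ along one arc with the minimizing size in (4). If $\omega(|\alpha|)\le\lambda|\alpha|$, set its boost equal to its drop. Otherwise its drop is at most 2, and we compress by $1/2$. In both cases, the cost is at most $4A$. So $D(\alpha,h)\le3\sqrt A$ and $D(\beta,h)\le\sqrt P+3\sqrt A$. As $\operatorname{supp}\alpha$ is finite, we may let $A\downarrow H$. ∎

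## 4. Selecting Suppliers and Consumers

Fix a hub $h$, and let $B(v,t)$ be the closed ball of radius $t$ around $v$. For a price $\lambda>0$, a cap $\kappa\in(0,\infty]$, and an item $v\in W$, define
$$F_v(W)=\int_0^{\ell(v,h)}\varphi_\lambda\bigl(\min\{\kappa,\ b(W\cap B(v,t))\}\bigr)\,dt .$$
This estimates the cost per unit of moving $v$ to the hub if, at distance $t$, it shares a pipe with all items within distance $t$.

We call $W$ a *$(\lambda,\kappa)$-core* if
$$F_v(W)+f_v/b_v\le\lambda\qquad\text{for all }v\in W .$$
The value $F_v(W)$ can only decrease when $W$ grows. Repeatedly deleting an item that violates the inequality therefore ends with the largest core in the initial set. For sets of mass at most $\kappa$, the cap has no effect.

### 4.1. Cores Are Cheap to Connect

**Lemma 8.** *Let $W$ be a nonempty $(\lambda,\kappa)$-core with $\kappa<\infty$ and $b_v\le\kappa/2$ for all $v\in W$. In polynomial time, one can find a nonempty $W'\subseteq W$ with $b(W')<\kappa$ and a tree plan from $W'$ to $h$ whose cost plus $f(W')$ is $\lesssim\lambda\,b(W')$.*

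*Proof.* We drop the index $\lambda$. Let $R=10^{2/s}$, so that $\varphi(Rq)\le\varphi(q)/10$. Let $m_i=\kappa R^{i-I}$ for $0\le i\le I$, where $I$ is the least integer with $m_0\le\min_vb_v$. Define
$$\rho_i(z)=\min\{t\ge0:\ b(W\cap B(z,t))\ge m_i\ \text{ or }\ t\ge\ell(z,h)\},\qquad\rho_{I+1}(z)=\ell(z,h).$$
These radii are 1-Lipschitz in $z$ and nondecreasing in $i$. On $W$, we have $\rho_0=0$.

For $v\in W$, put $E_v=\sum_{i=0}^I\rho_{i+1}(v)\varphi(m_i)$. Given $t<\ell(v,h)$, let $i$ be the first index with $t<\rho_{i+1}(v)$. Then $m:=\min\{\kappa,b(W\cap B(v,t))\}\le Rm_i$, so $\varphi(m_i)\le R\varphi(m)$. Summing the geometric series over all later indices and integrating over $t$ gives
$$E_v\le2R\,F_v(W)\lesssim\lambda .\tag{7}$$

*Centers.* For each level $i\le I+1$, scan $W\cup\{h\}$ in order of nondecreasing $\rho_i$, starting with $h$. Make $z$ a center if all earlier centers are at distance more than $4\rho_i(z)$. Let $c_i(z)=z$ in this case. Otherwise, let $c_i(z)$ be an earlier center within that distance. At level $I+1$, the only center is $h$.

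For the centers $z\ne h$ of a level $i\le I$, the sets $W\cap B(z,\rho_i(z))$ are disjoint and have mass at least $m_i$. Every $u$ in such a set satisfies $\rho_i(u)\ge\frac34\rho_i(z)$. Otherwise $c_i(u)$ would precede $z$ and lie within $\rho_i(z)+4\rho_i(u)<4\rho_i(z)$ of it.

*Links.* Each center $z\ne h$ of level $i\le I$ defines a link $e$ from $z$ to $c_{i+1}(z)$, with $m_e=m_i$. For all $u\in W\cap B(z,\rho_i(z))$, its length satisfies
$$\ell_e\le4\rho_{i+1}(z)\le4\bigl(\rho_{i+1}(u)+\rho_i(z)\bigr)\le10\rho_{i+1}(u).$$
Charging each link to the items in its ball and using (7), we obtain
$$\sum_e\ell_e\Gamma(m_e)\le10\sum_{u\in W}b_uE_u\lesssim\lambda\,b(W).\tag{8}$$

An item $v$ starts at $c_0(v)$, which has the same position, and follows links up to $h$. We treat a center as a different node at each level, so these routes form an in-tree.

Let $l_j$ be the length of the link of level $j$ on the route of $v$. The Lipschitz property gives $l_j\le4\rho_{j+1}(v)+4\sum_{i<j}l_i$. For $J_v=\sum_jl_j\varphi(m_j)$, it follows that $J_v\le4E_v+\frac49J_v$. Hence
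$$J_v\le8E_v\lesssim\lambda .\tag{9}$$

*Groups.* Order the items by depth-first search, so that the users of each link are consecutive. Cut this order into groups, closing a group as soon as its mass reaches $\kappa/2$. Every group has mass less than $\kappa$. A link used by a total mass $q_e$ is used by at most $2+2q_e/\kappa$ groups.

We build a separate copy of its routes for each group. Let $y_e$ be the minimizer in (4) for $m_e$. If the group sends $q'$ over $e$, use the size $y_e\max\{1,q'/m_e\}$. The drop per length is then at most $(m_e/y_e)^r$. If $\omega(m_e)\le\lambda m_e$, set the boost equal to the drop. Otherwise use no boost; in this case the drop is at most $\ell_e\varphi(m_e)/\lambda$. Either way, the arc costs at most $(1+q'/m_e)\ell_e\Gamma(m_e)$.

Give each node, as its potential, the total drop of the unboosted arcs between it and the root. By (9), these potentials are bounded by a constant. Compression by a constant factor thus gives a tree plan for the group.

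Since $m_e\le\kappa$, the total cost of all these plans is at most a constant times
$$\sum_e\Bigl(2+\frac{3q_e}{m_e}\Bigr)\ell_e\Gamma(m_e)=2\sum_e\ell_e\Gamma(m_e)+3\sum_{v\in W}b_vJ_v\lesssim\lambda\,b(W).$$
Also $f(W)\le\lambda b(W)$, because $W$ is a core. The group with the least cost plus fees per unit of mass proves the claim. ∎

### 4.2. Sets without Cores Are Expensive

**Lemma 9.** *There is a constant $C\ge1$, depending only on $s$, with the following property. Suppose $L$ contains no nonempty $(\lambda,\infty)$-core. If $L$ is routed to $h$ on an in-tree with flow $q$, then*
$$\lambda\,b(L)\le f(L)+C\int\Gamma_\lambda(q)\,d\ell .$$

*Proof.* We drop the index $\lambda$ and ignore arcs without flow. The deletion procedure removes all of $L$. Let $L_v$ be the set that remains just before $v$ is deleted. Then $\lambda b(L)\le f(L)+\sum_vb_vF_v(L_v)$, and we have to bound the last sum.

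Fix $t>0$. For a point $z$ of the tree, let $q_t(z)$ be the mass of the upstream items whose tree distance to $z$ lies in $[t/4,t/2)$. Mark the points whose tree distance to the root lies in $\xi+(t/4)\mathbb Z$, with $\xi$ uniform in $[0,t/4)$. Almost surely, each item with $\ell(v,h)>t$ has exactly one marked point on its path at a distance in $[t/4,t/2)$. Assign the item to that point.

The items assigned to $z$ have mutual distances below $t$ and total mass at most $q_t(z)$. For each of them, $L_v\cap B(v,t)$ contains all those that are deleted no earlier than $v$. Their contribution to $\sum_vb_v\varphi\bigl(b(L_v\cap B(v,t))\bigr)$ is therefore at most
$$\int_0^{q_t(z)}\varphi(x)\,dx\le\frac2s\,\Gamma(q_t(z)),$$
where we used (5). Taking expectations and integrating over $t$ yields
$$\sum_vb_vF_v(L_v)\lesssim\int_0^\infty\!\!\int\Gamma(q_t)\,d\ell\ \frac{dt}t .\tag{10}$$

A *stretch* is a maximal directed path of arcs whose flows lie in a common interval $[Q/2,Q)$, where $Q$ is a power of two. Stretches partition the arcs, because merging two such flows gives a flow of at least $Q$.

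For a stretch $P$, let $Q_P$ be its power of two and $\ell_P$ its length. For an item $v$ that uses $P$, let $d_v(P)$ be its tree distance to the end of $P$. These items have total mass less than $Q_P$. Put
$$D_P=\ell_P+\frac1{Q_P}\sum_{v\text{ uses }P}b_vd_v(P).$$

Each item contributes to $q_t$ on a length of at most $t/4$. Moreover, $q_t\le4Q_PD_P/t$ on $P$ by Markov's inequality. Hence
$$\int_P\frac{q_t}{Q_P}\,d\ell\le4\min\{t,\ D_P^2/t\}.$$
By (5), Hölder's inequality, and $\ell_P\le D_P$,
$$\int_P\Gamma(q_t)\,d\ell\lesssim\Gamma(Q_P)\,D_P\,\min\{t/D_P,\ D_P/t\}^{s/2}.$$
The right-hand side of (10) is thus $\lesssim\sum_P\Gamma(Q_P)D_P$.

Clearly, $\sum_P\Gamma(Q_P)\ell_P\le2\int\Gamma(q)\,d\ell$. For the other part of $D_P$, consider a point $z$ on the path of $v$. The stretches of this path from $z$ onward have distinct values $Q_P>q(z)$. By (5), their values $\varphi(Q_P)$ sum to $\lesssim\varphi(q(z))$. Therefore
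$$\sum_P\varphi(Q_P)\sum_{v\text{ uses }P}b_vd_v(P)\lesssim\sum_vb_v\int_{\text{path of }v}\varphi(q)\,d\ell=\int\Gamma(q)\,d\ell .\qquad∎$$

The next lemma shows that a single plan pays for all prices at once. Sums over $\lambda$ range over the integer powers of two.

**Lemma 10.** *For a set $S$ of items, let $N_S(\lambda)$ be the largest mass of a subset of $S$ that contains no nonempty $(\lambda,\infty)$-core. Then*
$$\sum_\lambda\lambda\,N_S(\lambda)\lesssim T(S,h)+f(S).$$

*Proof.* Take a tree plan from $S$ to $h$ with cost $A$, and let $c$ be as in Lemma 5. For a point $z$, let $Y(z)$ be the integral of $dc/q$ from $z$ to the root. Then $\sum_vb_vY(v)=\int dc\le A$. Put $\tau=1/(32C^2)$, with $C$ from Lemma 9.

Fix $\lambda$ and a subset that attains $N_S(\lambda)$. Let $L$ consist of its items with $Y(v)+f_v/b_v\le\tau\lambda$, and write $\eta=q^L/q$. We apply Lemma 9 to $L$, then the last inequality of (5) with $a=16C^2$, and then (6) at the price $\lambda/a$. This gives
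$$\lambda b(L)\le\tau\lambda b(L)+4C^2\Bigl(\int\eta^{s/2}\,dc+\frac{\lambda b(L)}{16C^2}\Bigr).$$
Hence
$$\lambda b(L)\le8C^2\int\eta^{s/2}\,dc .\tag{11}$$

Where $\eta>0$, we have $u:=\sqrt{Y/(\tau\lambda)}\le1$, and $u>0$ holds $c$-almost everywhere. Distinguishing the cases $\eta\ge u$ and $\eta<u$ shows that $\eta^{s/2}\le\eta/u+u^{s/2}$. Moreover,
$$\int\frac\eta u\,dc=\sum_{v\in L}b_v\int_0^{Y(v)}\sqrt{\tau\lambda/x}\;dx\le2\tau\lambda\,b(L).$$
Since $16C^2\tau=1/2$, inequality (11) yields
$$\lambda b(L)\le16C^2\int_{0<Y\le\tau\lambda}\Bigl(\frac Y{\tau\lambda}\Bigr)^{s/4}dc .$$
At each point of the tree, the integrands form a geometric series in $\lambda$. So the right-hand sides sum to $\lesssim A$.

The items that were left out of $L$ contribute at most
$$\sum_{v\in S}b_v\sum_{\lambda:\ \tau\lambda<Y(v)+f_v/b_v}\lambda\ \lesssim\ A+f(S).$$
Letting $A\downarrow T(S,h)$ completes the proof. ∎

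### 4.3. Algorithm

The algorithm first selects consumers and then covers their demand. In the second phase, rejecting an accepted consumer has the same effect on the constraint in (1) as connecting a supplier. We model this option by a dummy item at the hub.

All prices below are powers of two. In both phases, items located at $h$ with zero fee are taken at the outset at no cost.

---

**Algorithm 1.** Approximation algorithm for Problem (1).

For each $h\in V$, carry out Steps 1–3. Return the solution with the least sum of plan costs, fees, and penalties.

1. *Consumers.* Reject the remaining consumers with $p_v=0$. While there are undecided consumers, do the following with $\kappa=2b(V)$.
   - Find the least $\lambda$ for which the undecided consumers contain a nonempty $(\lambda,\kappa)$-core or a consumer with $p_v\le\lambda b_v$.
   - In the latter case, reject that consumer. Otherwise, accept the group given by Lemma 8.

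   Let $W$ be the accepted set.

2. *Suppliers.* The items are the suppliers and, for each $v\in W$ with $p_v<\infty$, a dummy at $h$ with mass $b_v$ and fee $p_v$. Let $k$ denote $b(W)$ minus the mass chosen so far. While $k>0$, do the following.
   - For each unchosen item $v$ with $b_v\ge k$, record the chosen set together with $v$. Connect $v$ by Lemma 8, using $\kappa=2b_v$ and the least $\lambda$ for which $\{v\}$ is a core.
   - If no unchosen item has $b_v<k$, leave the loop. Otherwise, find the least $\lambda$ for which these items contain a nonempty $(\lambda,2k)$-core, and choose the group given by Lemma 8.

   If $k\le0$, record the chosen set.

3. *Design.* Take the cheapest record, skipping $h$ if there is none. Connect its suppliers and the consumers in $W$ whose dummy it does not contain. On each side, join the tree plans of the groups to a common root of potential 0, and apply Lemma 6. Nodes of dummies and rejected consumers become inner nodes.

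---

Every iteration removes an item, and cores are found by deletion. The required prices lie in a range of polynomially many powers of two. Indeed, $F_v$ lies between $\ell(v,h)\varphi_\lambda(\kappa)$ and $\ell(v,h)\varphi_\lambda(b_v)$, and $\varphi_\lambda/\varphi_1$ lies between $1$ and $\sqrt\lambda$ by (5). The algorithm therefore runs in polynomial time.

**Lemma 11.** *For every $S\subseteq V_-$, the plan costs, fees, and penalties of Step 1 are $\lesssim T(S,h)+f(S)+p(V_-\setminus S)$.*

*Proof.* Let $\lambda_v$ be the price at which $v$ is decided, with $\lambda_v=0$ for the initial decisions. By Lemma 8, the total cost is $\lesssim\sum_vb_v\lambda_v$. Minimality of the price gives $b_v\lambda_v\le2p_v$, which takes care of $v\notin S$.

For a power of two $\lambda$, consider the first iteration with a price above $\lambda$. At this time, the undecided consumers contain no nonempty $(\lambda,\infty)$-core. Hence $b(\{v\in S:\lambda_v>\lambda\})\le N_S(\lambda)$. It follows that $\sum_{v\in S}b_v\lambda_v\le2\sum_\lambda\lambda N_S(\lambda)$, and Lemma 10 applies. ∎

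**Lemma 12.** *Let $S$ be any set of items of Step 2 with $b(S)\ge b(W)$. Then some record has plan costs and fees $\lesssim T(S,h)+f(S)$.*

*Proof.* Follow Step 2 until $k\le0$ or some unchosen $v\in S$ has $b_v\ge k$. In every earlier iteration, the unchosen items of $S$ have total mass at least $k$, and each has mass less than $k$. So the loop is not left prematurely, and these items contain a set $L$ with $k\le b(L)<2k$.

If the iteration uses the price $\lambda$, then $L$ contains no nonempty $(\lambda/2,2k)$-core. The cap has no effect on $L$, so $k\le N_S(\lambda/2)$.

From any iteration onward, the total mass still to be chosen is at most $2k$, because every group has mass less than twice the current value of $k$. The mass chosen at price $\lambda$ in the iterations under consideration is therefore at most $2N_S(\lambda/2)$. By Lemmas 8 and 10, their total cost is
$$\lesssim\sum_\lambda\lambda N_S(\lambda/2)\lesssim T(S,h)+f(S).$$

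If we stopped because $k\le0$, the chosen set is recorded. Otherwise, it is recorded together with $v$. If $v$ is connected at price $\lambda$, then $\{v\}$ is not a $(\lambda/2,\infty)$-core, so $b_v\le N_S(\lambda/2)$. Its cost is $\lesssim\lambda b_v$ and obeys the same bound. ∎

*Proof of Theorem 1.* Every record has mass at least $b(W)$, so the returned set satisfies the constraint in (1). By Lemma 6, its objective value is at most a constant times the sum that the algorithm minimizes.

Let $(S^*,G^*)$ be any feasible solution, with objective value $Z$. Removing suppliers only shrinks the uncertainty set. We may thus assume that $S_+^*$ is minimal subject to $b(S_+^*)\ge b(S_-^*)$. We claim that some $h\in V$ satisfies
$$T(S_+^*,h)+T(S_-^*,h)\lesssim(1-\vartheta)^{-2}Z .\tag{12}$$

This is trivial if $S^*=\emptyset$. If there is exactly one supplier, take it as $h$ and apply Lemma 4(a) to the load with maximal withdrawals.

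Otherwise, minimality gives $b(S_+^*)<2b(S_-^*)$. Let $\alpha$ be $(1+\vartheta)/2$ times the measure of $S_-^*$. Let $\beta$ be the multiple of the measure of $S_+^*$ that has the same mass. Both factors lie in $[1/4,1]$. With $\varepsilon=(1-\vartheta)/(1+\vartheta)$, every $\alpha'$ in Lemma 7 is the withdrawal of a load in $U(S^*)$ with injection $\beta$. By Lemma 4(a) and symmetry of $T$, Lemma 7 applies with $P=Z$. Scaling by (3) proves (12).

Now consider this hub. Lemma 11 with $S=S_-^*$ bounds the cost of Step 1. In Lemma 12, let $S$ consist of $S_+^*$ and the dummies of $W\setminus S_-^*$. These dummies exist because $Z$ is finite. The mass of $S$ is at least $b(S_-^*)+b(W\setminus S_-^*)\ge b(W)$. Its fees are at most $Z$, and $T(S,h)\le T(S_+^*,h)$ because the dummies lie at $h$. By (12), both steps cost $\lesssim(1-\vartheta)^{-2}Z$. Taking the infimum over $(S^*,G^*)$ proves the theorem. ∎

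*Proof of Theorem 2.* Let $P$ be the supremum in the statement. Lemmas 4(a) and 7 and inequality (3) give a terminal $h$ with $T(M\alpha,h)+T(M\beta,h)\lesssim MP/\varepsilon^2$.

For each $h\in V$, run Step 1 once on the suppliers with masses $M\alpha_v$ and once on the consumers with masses $M\beta_v$. Use zero fees and infinite penalties. Keep the cheapest pair of plans, and apply Lemmas 11 and 6. ∎

## 5. The Cost of the Bridge Condition

We finally show that the structure of the uncertainty set matters. In the following example, large local transfers and one small long-distance transfer share their terminals.

*Proof of Theorem 3.* Let $k\ge3$ be odd and $n=2k^7$. Let $X$ be a circle of length $n$ with terminals $v_0,\dots,v_{n-1}$ at unit spacing. Terminals with even index are suppliers, and the others are consumers. Set $K=k^4$, $\Delta^+=1$, and $w_0=w_1=0$.

Let $d^i$ be the load that transfers one unit from the supplier to the consumer in $\{v_i,v_{i+1}\}$, with indices modulo $n$. Let $d^*$ transfer one unit from $v_0$ to $v_{n/2}$. With $\eta=1/(2nk^2)$, put
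$$U=\Bigl\{k^{-2}d^*+\sum_ix_id^i\ :\ \eta\le x_i\le1\Bigr\}.$$

*A cheap design.* Join each neighboring pair by a pipe of size 1 followed by a control valve. Join $v_0$ to $v_{n/2}$ by a further pipeline of size 1, with a compressor after every $k^4$ units of length.

Hold all suppliers at potential 1 and all consumers at potential 0. The pipe of pair $i$ carries $x_i>0$, and its valve removes the remaining potential $1-x_i^2$. The long pipeline carries $k^{-2}$ and loses potential 1 on each section. The design is robust feasible and costs at most $n+k^7+k^3K=4k^7$.

*Designs with the bridge condition.* Let such a design have value $A<\infty$. Take an operation for some load and a path decomposition of its flow. Suppose the paths from $u$ to $u'$ carry a total of $Q$. Keep only these paths and apply the vertex argument of Lemma 4(d). This gives a plan of cost at most $A$ that carries $Q$ along one simple $u$–$u'$ path of the design, with the original potentials and boosts.

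Consider a part of this path with length $L$ and drop $\delta$. By Hölder's inequality,
$$L=\sum_e\bigl(\ell_ey_e^{2/3}\bigr)^{3/4}\bigl(\ell_ey_e^{-2}\bigr)^{1/4}\le A^{3/4}(\delta/Q^2)^{1/4},$$
that is,
$$A^3\delta\ge L^4Q^2 .\tag{13}$$

Call a controllable element *separating* if its removal disconnects $v_0$ from $v_{n/2}$. We distinguish two cases.

Suppose first that a separating element $a$ has distance at least $n/8$ from both $v_0$ and $v_{n/2}$. Then one of the two half circles between these terminals is at distance at least $n/8$ from $a$. This half circle contains neighbors $v_i,v_{i+1}$ that are disconnected by removing $a$.

Take the load with $x_i=1$ and all other $x_j=\eta$. The consumers outside this pair withdraw at most $n\eta+k^{-2}\le1/2$ in total, so $Q\ge1/2$ flows within the pair. The resulting path passes through $a$ and has length at least $n/8$. By (2), its drop is at most $1+A/k^4$. Now (13) gives $A^3(1+A/k^4)=\Omega(k^{28})$, and hence $A=\Omega(k^8)$.

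Otherwise, take the load with all $x_j=\eta$. At least $Q=k^{-2}-n\eta=k^{-2}/2$ flows from $v_0$ to $v_{n/2}$. Every controllable element on the resulting simple path is a bridge and hence separating. It therefore lies within distance $n/8$ of $v_0$ or of $v_{n/2}$.

So the path has a part of length at least $n/4$ without controllable elements, and the drop of this part is at most 1. Now (13) gives $A^3=\Omega(k^{24})$, and again $A=\Omega(k^8)$.

The ratio to the cheap design is $\Omega(k)=\Omega(n^{1/7})$. ∎

The set $U$ satisfies the first hypothesis of Theorem 2 with $M=1$ and the base load $x\equiv1$. The second hypothesis therefore cannot be omitted.

## 6. Conclusion

In the greenfield model of Section 2, robust design with compressors and a free choice of suppliers and consumers can be approximated within a constant factor in polynomial time. The guarantee holds against designs with controllable elements on cycles. The bridge condition of [14] thus loses only a constant factor for the uncertainty sets of Theorems 1 and 2. For general polytopes, it can lose a polynomial factor.

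We have not optimized the constants. They grow exponentially in $1/s$, and we make no claim about practical performance. Our proofs do not cover existing pipes, a bounded catalog of diameters, a fixed charge per unit length, or mandatory suppliers whose capacity far exceeds the demand. It also remains open how well the problem can be approximated for general polyhedral uncertainty. By Theorem 3, any algorithm with a subpolynomial guarantee there must place controllable elements on cycles.

## References

[1] V. Chvátal. "A greedy heuristic for the set-covering problem." *Mathematics of Operations Research* 4 (1979).

[2] A. Goel and I. Post. "One tree suffices: A simultaneous O(1)-approximation for single-sink buy-at-bulk." arXiv:1004.2291 (2010).

[3] N. Goyal, N. Olver, and F. B. Shepherd. "Dynamic vs. oblivious routing in network design." *Algorithmica* 61 (2011).

[4] N. Goyal, N. Olver, and F. B. Shepherd. "The VPN conjecture is true." *Journal of the ACM* 60 (2013).

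[5] M. Gross, M. E. Pfetsch, L. Schewe, M. Schmidt, and M. Skutella. "Algorithmic results for potential-based flows: Easy and hard cases." *Networks* 73 (2019).

[6] S. Guha, A. Meyerson, and K. Munagala. "A constant factor approximation for the single sink edge installation problem." *SIAM Journal on Computing* 38 (2009).

[7] A. Gupta, A. Kumar, and T. Roughgarden. "Simpler and better approximation algorithms for network design." *Proceedings of STOC* (2003).

[8] M. Klimm, M. E. Pfetsch, M. Skutella, and L. Strubberg. *Approximating the Network Design Problem for Potential-Based Flows.* Preprint, TRR 154 (2026).

[9] R. R. Mettu and C. G. Plaxton. "The online median problem." *SIAM Journal on Computing* 32 (2003).

[10] H. Moulin and S. Shenker. "Strategyproof sharing of submodular costs: Budget balance versus efficiency." *Economic Theory* 18 (2001).

[11] O. Nohadani and K. Sharma. "Optimization under decision-dependent uncertainty." *SIAM Journal on Optimization* 28 (2018).

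[12] F. Plein, J. Thürauf, M. Labbé, and M. Schmidt. "A bilevel optimization approach to decide the feasibility of bookings in the European gas market." *Mathematical Methods of Operations Research* 95 (2022).

[13] M. Robinius, L. Schewe, M. Schmidt, D. Stolten, J. Thürauf, and L. Welder. "Robust optimal discrete arc sizing for tree-shaped potential networks." *Computational Optimization and Applications* 73 (2019).

[14] K. Rolsing and J. Thürauf. *Robust Network Design for Potential-Based Flows with Controllable Elements.* Preprint (2026).

[15] T. Roughgarden and M. Sundararajan. "Quantifying inefficiency in cost-sharing mechanisms." *Journal of the ACM* 56 (2009).

[16] J. Thürauf. "Deciding the feasibility of a booking in the European gas market is coNP-hard." *Annals of Operations Research* 318 (2022).

[17] J. Thürauf, J. Grübel, and M. Schmidt. "Adjustable robust nonlinear network design without controllable elements under load scenario uncertainties." *Mathematical Programming* (2025).

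[18] Q. Xia. "Optimal paths related to transport problems." *Communications in Contemporary Mathematics* 5 (2003).

[19] W. I. Zangwill. "Minimum concave cost flows in certain networks." *Management Science* 14 (1968).
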